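# Can Features Replace Units? Sharp Resolution Limits of a Multivariate Graded Gaussian Mixture Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a graded Gaussian mixture, each unit is a Beta-weighted average of independent draws from two Gaussian types. With one measurement per unit, it can take a very large sample to tell such a population from one with hard memberships. We ask whether a study can make up for having few units by measuring more features on each. For the symmetric model with large concentration $c$, bounded separation and $P$ features, we determine up to constants the minimax number of units needed to rule out every mixture of $k$ Gaussians, with arbitrary weights, means and covariances. If the within-type covariance is well conditioned, the number is $\max\{1,(c^2/P)^{2k}\}$. If the covariance is unrestricted, the same law holds until there are as many features as units, and then the improvement stops: order $c^{4k/(2k+1)}$ units are necessary and sufficient however many features are added. Against two hard types, the requirement falls like $c^8/P^4$ to a floor of $c^{8/5}$. The optimal test compares the cumulants of typical one-dimensional projections with their graded values.

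## 1 Introduction

Functional mixed-membership models (Marco et al., 2024) and the normal compositional model (Stein, 2003) treat an observation as a convex combination of random draws, one from each latent type. Dharmawan and Chin (2026) showed that in the scalar case this mechanism is hard to tell from ordinary clustering. In one of their examples the type means are six standard deviations apart, and with 77,000 observations no test has error probabilities summing to less than one half.

Applications usually record a whole spectrum or curve for each unit. Dharmawan and Chin point out that even features whose means do not differ between the types carry information, because blending changes a unit's variance. They leave the size of that effect open. We pursue the design question behind their remark. Units are often expensive and features cheap, so can a handful of units be enough when each is measured in sufficient detail?

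We use the multivariate form of their symmetric model,

$$
X=UY_1+(1-U)Y_2\in\mathbb R^P,\qquad Y_1\sim\mathcal N(m+\mu,\Sigma),\quad Y_2\sim\mathcal N(m-\mu,\Sigma),\quad U\sim\mathrm{Beta}(c/2,c/2), \tag{1}
$$

with $U,Y_1,Y_2$ independent and $m,\mu,\Sigma$ unknown. The rival explanation is any mixture of at most $k$ Gaussians.

The answer depends on what may be assumed about $\Sigma$. If its condition number is bounded, features can replace units, and once $P\ge c^2$ a bounded number of units is enough. If nothing is assumed, $n$ units can make use of only about $n$ features in the worst case. For $k=2$, no amount of measurement then brings the required sample below order $c^{8/5}$. Both statements come from one formula, which holds uniformly in $P$.

**Contributions.**

- The minimax sample size, up to constants, for every $k$, every $P$ and every lower bound on the effective rank of $\Sigma$ (Section 3).
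- A $k$-component look-alike in any dimension, and a random covariance that hides all but $n$ of the features (Section 4).
- A test that attains the bound against the whole family of hard mixtures, although that family has order $kP^2$ parameters and $n$ may be far smaller than $P$ (Section 5).
- An exact count at the many-feature end. With a known center and growing effective rank, $k+1$ units give a consistent test and $k$ do not (Section 6).

## 2 Model and Related Work

### 2.1 The graded mixture with many features

Put $W=2U-1$ and $A=\Sigma/2$. Then

$$
X\mid W\sim\mathcal N\big(m+W\mu,\ (1+W^2)A\big),\qquad
\mathbb EW^{2j}=\frac{(2j-1)!!}{(c+1)(c+3)\cdots(c+2j-1)}. \tag{2}
$$

In particular $\mathbb EW^{2j}\le(2j-1)!!\,c^{-j}$, and the moments of $\sqrt c\,W$ tend to those of a standard normal variable as $c\to\infty$.

The separation is $d=(\mu^\top\Sigma^{-1}\mu)^{1/2}$. It is unchanged by invertible linear maps and does not increase when features are discarded. It satisfies

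$$
|\mu|^2\le2d^2\|A\|_F, \tag{3}
$$

where $\|\cdot\|_F$ is the Frobenius norm. The *effective rank* of $\Sigma$ is $(\operatorname{tr}\Sigma)^2/\|\Sigma\|_F^2$. It lies in $[1,P]$, and it is at least $P/K$ if the condition number is at most $K$.

**The testing problem.** Fix $k\ge1$ and $\bar d>0$. For $1\le\rho\le P$, let $\mathcal G(c,P,\rho)$ consist of all laws (1) with $d\le\bar d$ and with $\Sigma$ positive definite of effective rank at least $\rho$. The choice $\rho=1$ leaves $\Sigma$ unrestricted, and $\rho=P$ makes it a multiple of the identity. Let $\mathcal H_k$ consist of all mixtures of at most $k$ nondegenerate Gaussians on $\mathbb R^P$. The *risk* of a test based on $n$ independent units is

$$
\sup_{f\in\mathcal G(c,P,\rho)}f^{\otimes n}(\text{declare hard})+\sup_{g\in\mathcal H_k}g^{\otimes n}(\text{declare graded}).
$$

We write $n_k(c,P,\rho)$ for the smallest $n$ at which some test has risk below $\frac12$.

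Unless otherwise indicated, constants $C$ depend only on $(k,\bar d)$ and may change from line to line. We write $\kappa_j$ for the $j$th cumulant and $H^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2$.

### 2.2 Related work

**Graded membership.** The closest work is Dharmawan and Chin (2026). Their lower bounds concern $P=1$ and $k\le2$, and their matching upper bound concerns one fixed pair of laws. Qing (2026) estimates memberships in a sub-Gaussian model that contains pure individuals. Nguyen and Nguyen (2026) study the identifiability of scalar Gaussian mixtures whose means and variances range over a continuum. We know of no earlier sample-size bound for testing model (1) that accounts for several features jointly.

**Moments of finite mixtures.** Kalai et al. (2010) and Moitra and Valiant (2010) reduce multivariate mixtures to projections and count the zeros of sums of Gaussians. Lemma 8 extends their counting argument to polynomial coefficients. Lower bounds by moment matching and Gauss quadrature appear in Hardt and Price (2015) and Wu and Yang (2020), and our look-alike follows that method. Doss et al. (2023) and Bui (2026) obtain dimension-dependent estimation rates for mixtures with a common covariance. In those problems dimension is a cost, whereas here it is a resource.

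**Geometry in high dimension.** Typical projections of high-dimensional data are governed by the law of the norm (Diaconis and Freedman, 1984), and small samples have a nearly deterministic geometry (Hall et al., 2005). Norms underlie the kurtosis test of Mardia (1970), and Li and Yao (2018) study sample covariance spectra of high-dimensional scale mixtures. We draw on these ideas. Our method of hiding features is in the spirit of the reduction by the triangular group in Giri et al. (1963).

## 3 Graded Versus Hard Membership

**Theorem 1 (Units and features).** *There are constants $c_1$ and $C$, depending only on $(k,\bar d)$, with the following property. For $c\ge c_1$ and $1\le\rho\le P$, put*

$$
p_*=\operatorname{median}\big\{\rho,\ c^{4k/(2k+1)},\ P\big\},\qquad n_*=\max\Big\{1,\Big(\frac{c^2}{p_*}\Big)^{2k}\Big\}.
$$

*Then*

$$
n_*/C\ \le\ n_k(c,P,\rho)\ \le\ Cn_*,
$$

*and $Cn_*$ units suffice for risk at most $0.1$. If $p_*\ge c^{2-2/k}$, the lower bound also holds when the separation is fixed at any given value $d\in[0,\bar d]$.*

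The proof, in Appendix C, combines the results of Sections 4 and 5. The number $p_*$ counts the features that can be put to use. With unrestricted covariance the theorem reads

$$
n_k(c,P,1)\asymp\max\big\{c^{4k}/P^{2k},\ c^{4k/(2k+1)}\big\}.
$$

The two terms meet when $P$ has the order of the sample size. Since $4k/(2k+1)>2-2/k$, the floor holds at every fixed separation.

**Table 1.** Order of the minimax number of units.

| Setting | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|
| $P=1$ | $c^4$ | $c^8$ | $c^{12}$ |
| $P\asymp c$ | $c^2$ | $c^4$ | $c^6$ |
| $P\ge c^2$, unrestricted covariance | $c^{4/3}$ | $c^{8/5}$ | $c^{12/7}$ |
| $P\ge c^2$, bounded condition number | $1$ | $1$ | $1$ |

The exponents have a simple explanation. With $p$ uncorrelated features, the squared norm of a unit measures $1+W^2$ to within about $p^{-1/2}$. As $W^2$ has order $1/c$, the signal-to-noise ratio is $\sqrt p/c$. A law with $k$ atoms can match $2k-1$ moments of $W^2$, which leaves a discrepancy of order $(\sqrt p/c)^{2k}$. Detecting it takes $(c^2/p)^{2k}$ units. Decorrelating $p$ features takes order $p$ units, and equating the two costs gives the floor.

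This explanation does not yield a test. Hard components with different covariance shapes can alter the spread of the squared norm as well as its mean, and those shapes cannot be estimated from so few units. Section 5 deals with this difficulty.

## 4 Look-Alikes and Hidden Features

Proofs for this section are in Appendix A.

### 4.1 A look-alike in any dimension

**Proposition 2 (Look-alike).** *Let $f$ be the law (2) on $\mathbb R^p$ with $m=0$ and $A=I$, and put $\omega=\sqrt p+|\mu|^2$. There are weights $\pi_l$ and numbers $s_l\ge0$ such that*

$$
g=\sum_{l=1}^k\pi_l\,\mathcal N\big(0,\ I+s_l(I+\mu\mu^\top)\big)
$$

*satisfies*

$$
H^2(f,g)\le C\Big\{\Big(\frac\omega c\Big)^{4k}+\frac{|\mu|^8}{c^4}\Big\},
$$

*with $C$ depending only on $k$.*

The pairs $(\pi_l,s_l)$ form the Gauss quadrature rule for a truncation of $W^2$. All components have the same mean. The separation of the graded types is absorbed into the covariances, at a cost $|\mu|^8/c^4$ that does not grow with $p$.

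### 4.2 Features beyond the sample size

Any feature measured on $n$ units is a linear combination of $n$ other features in general position. If the coefficients are unknown, a small residual cannot be seen.

**Lemma 3 (Hiding features).** *Let $n\le p<P$. Let $f,g$ be densities on $\mathbb R^p\times\mathbb R^{P-p}$ with first marginals $f_p,g_p$. Let $G$ be a random $(P-p)\times p$ matrix with a density, independent of the data. Apply the same map*

$$
L_\epsilon(y,y')=(y,\ Gy+\epsilon y')
$$

*to all $n$ units. As $\epsilon\downarrow0$, the total variation distance between the laws of the transformed samples from $f$ and $g$ tends to $\mathrm{TV}(f_p^{\otimes n},g_p^{\otimes n})$.*

Each $L_\epsilon$ is invertible, so an analyst who knew the covariance would lose nothing. The floor in Theorem 1 is the price of not knowing it.

## 5 A Test from Typical Projections

Proofs for this section are in Appendix B.

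### 5.1 Cumulants that no hard mixture can approach

Let $Z_1,Z_2$ be independent standard normal variables, and write

$$
t_j(a)=\kappa_j\big(Z_1(a+Z_2)\big).
$$

For $j\ge3$ these are the limits, as $c\to\infty$, of the rescaled cumulants of a graded projection.

**Proposition 4 (Separation of cumulants).** *There is $\beta=\beta(k,\bar d)>0$ such that, for every $|a|\le\sqrt2\,\bar d$ and every mixture $g$ of at most $k$ Gaussians on the line,*

$$
\sum_{j=3}^{4k}\big(\kappa_j(g)-t_j(a)\big)^2\ge\beta .
$$

No bounds are placed on the weights, means or variances of $g$. This matters because we apply the proposition to projections multiplied by $\sqrt c$. Most of the proof concerns components that escape to infinity.

### 5.2 Averaging over directions

Let $z,z'$ be independent and uniform on $\{-1,1\}^P$. For $p\ge1$, a reference point $(m_0,\tau_0)\in\mathbb R^P\times\mathbb R$ and a Gaussian component $\mathcal N(u,S)$, define

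$$
\Lambda(u,S)=\sqrt p\,\big(|u-m_0|^2+|\operatorname{tr}S-\tau_0|+\|S\|_F\big). \tag{4}
$$

Call a finite or continuous Gaussian mixture *$(p,B)$-tame* if, for some reference point, $\Lambda^{4k}$ has mean at most $B$ under the mixing law.

Let $\mathsf k_j(y_1,\dots,y_j)$ be Fisher's $k$-statistic, the symmetric unbiased estimator of $\kappa_j$ from $j$ observations. Put $K_j(z)=\mathsf k_j(z^\top X_1,\dots,z^\top X_j)$.

**Lemma 5 (Errors in different directions).** *For a $(p,B)$-tame mixture and $3\le j\le4k$, the covariance $\Gamma_j(z,z')=\operatorname{Cov}(K_j(z),K_j(z'))$, taken over the data, satisfies*

$$
\big(\mathbb E_{z,z'}\Gamma_j(z,z')^2\big)^{1/2}\le C_B\,p^{-j/2},
$$

*where $C_B$ depends only on $k$ and $B$.*

Each projection gives a noisy estimate, but the errors in different directions are almost uncorrelated. In effect, the $j$th cumulant of a typical projection is measured with $np^{j/2}$ observations.

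### 5.3 The test

Let $\bar K_j$ and $\bar K_j'$ be averages of independent copies of $K_j$, formed from two disjoint samples. The test statistic is

$$
\hat D(a)=\sum_{j=3}^{4k}\mathbb E_z\Big[\big(c^{j/2}\bar K_j(z)-t_j(a)\big)\big(c^{j/2}\bar K'_j(z)-t_j(a)\big)\Big]. \tag{5}
$$

We first rescale the data and apply a screen that removes hard mixtures with a visible component far from the rest. We then declare the population graded if $\hat D(a)<\beta/2$ for some $a$ in a fixed finite set.

**Proposition 6 (Upper bound).** *For $c\ge c_1$ and $1\le p\le\min\{\rho,c^2\}$, this test has risk at most $0.05$ with at most $C(c^2/p)^{2k}$ units.*

When the effective rank is small, we spend order $q$ units on whitening the first $q$ features. This raises the effective rank to order $q$, and Proposition 6 then applies to the remaining units.

## 6 The Many-Feature End

When the center is known, the bounded sample size in the last row of Table 1 can be found exactly in the limit. The result holds at every concentration.

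**Proposition 7 ($k+1$ units).** *Fix $c>0$ and restrict the graded class to $m=0$. With $k+1$ units, declare the population graded when*

$$
\max_{i\ne j}|X_i^\top X_j|<\rho^{-1/4}\min_{i\ne j}\big||X_i|^2-|X_j|^2\big|.
$$

*The risk of this test tends to zero as $\rho\to\infty$, uniformly in $P\ge\rho$. With $k$ units, every test has risk at least $k!/k^k$, for all $P$ and $\rho$.*

Graded units are nearly orthogonal and have different lengths. Two draws from one Gaussian are unlikely to have both properties, and among $k+1$ hard units two must share a component. The proof is in Appendix C.

At $d=3$ and $c=6$, where Dharmawan and Chin certify that 77,025 scalar observations are too few, three units therefore suffice once enough uncorrelated features of equal variance are added. Two units never bring the risk below $\frac12$.

## 7 Discussion and Limitations

The scalar resolution limits can be greatly improved by measuring more features. Against two hard types, the required number of units falls with the fourth power of the number of usable features. Once features outnumber units, any further guaranteed gain must come from an assumption about the covariance. A finer grid on a smooth curve does not supply such an assumption through Theorem 1, because it leaves the effective rank bounded.

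**Limitations.** We treat two types with a common covariance, a symmetric Beta law and bounded separation. The test of Section 5 is tuned to $c$, although its guarantee under hard membership does not depend on that choice being correct. The constants come partly from a compactness argument, so Theorem 1 gives orders of magnitude and no numerical certificates.

The theorem is also a worst-case statement. When $p_*<c^{2-2/k}$, its lower bound uses small separations, and a fixed positive $d$ may be easier. The floor is proved with ill-conditioned covariances, and structural knowledge such as sparsity may remove it.

## Use of generative AI

This manuscript, including its proofs, was written by an AI system. No result depends on numerical computation.

## Appendix A. Proofs for Section 4

The appendices use five standard results.

- **Hypercontractivity** (O'Donnell, 2014). A polynomial $Q$ of degree at most $\ell$ in independent Gaussian variables, or in independent random signs, satisfies $\|Q\|_q\le(q-1)^{\ell/2}\|Q\|_2$ for $q\ge2$.
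- **Anticoncentration** (Carbery and Wright, 2001). A nonzero polynomial of degree at most $\ell$ in any number of Gaussian variables satisfies $\mathbb P(|Q|\le\eta\|Q\|_2)\le C\ell\eta^{1/\ell}$, with $C$ absolute.
- **Gauss quadrature** (Szegő, 1975). For a law on $[0,\infty)$ with infinite support and finite moments, there is a law with exactly $k$ atoms, in the convex hull of the support, with the same first $2k-1$ moments. By the remainder formula, its higher moments are no larger than the original ones.
- **Variation diminishing** (Karlin, 1968). Convolution with a Gaussian density does not increase the number of sign changes of a finite signed measure on $\mathbb R$.
- **Covariance estimation** (Vershynin, 2018, Theorem 4.7.1). Suppose every linear form in $\xi\in\mathbb R^q$ has sub-Gaussian norm at most $K$ times its $L^2$ norm. The empirical version $\hat M$ of $M=\mathbb E\xi\xi^\top$ from $n$ copies satisfies $\mathbb E\|\hat M-M\|\le CK^2(\sqrt{q/n}+q/n)\|M\|$ in operator norm.

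**Proof of Proposition 2.** Since $H^2\le1$, we may assume that $\omega/c$ is smaller than a constant depending on $k$.

*Truncation.* By (2) and Markov's inequality,
$$
\mathbb P\big(W^2>1/(6\omega)\big)\le C(\omega/c)^{4k}.
$$
Let $\tilde W$ be $W$ conditioned on $W^2\le1/(6\omega)$, and let $\tilde f$ be the corresponding mixture. Then $H^2(f,\tilde f)\le\mathrm{TV}(f,\tilde f)\le C(\omega/c)^{4k}$.

Let $(\pi_l,s_l)$ be the $k$-point Gauss rule for $\tilde W^2$. Put
$$
w_j=\mathbb E\tilde W^{2j}\le\mathbb EW^{2j},\qquad \Delta_j=w_j-\sum_l\pi_ls_l^j.
$$
Then $0\le\Delta_j\le w_j$, and $\Delta_j=0$ for $j<2k$.

*Hermite expansion.* Let $\varphi$ be the standard normal density on $\mathbb R^p$, and put $h=(\tilde f-g)/\varphi$. All component covariances lie between $I$ and $\frac76I$, so $h\in L^2(\varphi)$. Write the degree-$i$ part of
$$
e^{-|x|^2/2}\int e^{x^\top y}(\tilde f-g)(y)\,dy
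$$
as $\langle T_i,x^{\otimes i}\rangle$ with $T_i$ symmetric. By the generating function of the Hermite polynomials, the degree-$i$ Hermite component $h_i$ of $h$ has $\|h_i\|_2=\sqrt{i!}\,\|T_i\|_F$.

With $a=\mu^\top x$ and $b=|x|^2$, the displayed function equals
$$
\mathbb E\big[\cosh(\tilde Wa)e^{\tilde W^2b/2}\big]-\sum_l\pi_le^{s_l(a^2+b)/2}.
$$
Its odd parts vanish, and its part of degree $2j$ is
$$
\frac1{2^jj!}\Big[\Delta_j(a^2+b)^j-w_j\sum_{i=2}^j\binom ji\Big(1-\frac1{(2i-1)!!}\Big)a^{2i}b^{j-i}\Big].
$$
Symmetrization does not increase the Frobenius norm, so the tensor of $a^{2i}b^{j-i}$ has norm at most $|\mu|^{2i}p^{(j-i)/2}$. Using $\sqrt{(2j)!}\le2^jj!$, we obtain
$$
\|h_{2j}\|_2\le\Delta_j\omega^j+\binom j2w_j|\mu|^4\omega^{j-2}.
$$
Hypercontractivity gives $\|h_{2j}\|_4\le3^j\|h_{2j}\|_2$. Since $3\omega w_{j+1}\le w_j/2$, summing over $j$ yields
$$
\|h\|_4\le C\big(\omega^{2k}w_{2k}+|\mu|^4w_2\big)\le C\big\{(\omega/c)^{2k}+|\mu|^4/c^2\big\}.
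$$

*Hellinger distance.* Some component of $g$, say $\varphi_1$, has weight at least $1/k$. By Cauchy–Schwarz in $L^2(\varphi)$,
$$
H^2(\tilde f,g)\le\int\frac{(\tilde f-g)^2}{g}\le k\,\|h\|_4^2\,\|\varphi/\varphi_1\|_2.
$$
Let $\lambda_i\ge0$ be the eigenvalues of $s_1(I+\mu\mu^\top)$. Then $\sum_i\lambda_i^2\le(s_1\omega)^2\le1/36$, and
$$
\|\varphi/\varphi_1\|_2^4=\prod_i\frac{(1+\lambda_i)^3}{1+3\lambda_i}\le\exp\Big(4\sum_i\lambda_i^2\Big)\le2.
$$
The triangle inequality for $H$ completes the proof. ∎

**Proof of Lemma 3.** Condition on the untransformed sample $(y_i,y_i')_{i\le n}$. Almost surely $y_1,\dots,y_n$ are linearly independent. The linear map $G\mapsto(Gy_1,\dots,Gy_n)$ is then onto, so its value has a density.

Translation is continuous in $L^1$. Adding $(\epsilon y_i')_{i\le n}$ therefore changes this conditional law by $o(1)$ in total variation. By dominated convergence, under either $f$ or $g$, the transformed sample converges in total variation to $(y_i,Gy_i)_{i\le n}$.

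The two limiting laws have the same conditional distribution given $(y_i)_{i\le n}$. Their distance is thus $\mathrm{TV}(f_p^{\otimes n},g_p^{\otimes n})$. ∎

## Appendix B. Proofs for Section 5

### B.1 Separation of cumulants

**Lemma 8 (Order of vanishing).** *Let $(u_l,v_l)$, $1\le l\le J$, be distinct points of $\mathbb R^2$, and let $q_l$ be nonzero real polynomials. Then*
$$
F(s)=\sum_{l=1}^Jq_l(s)\,e^{u_ls+v_ls^2/2}
$$
*has a nonzero Taylor coefficient at $0$ of order at most $N=\sum_l(\deg q_l+2)-2$.*

*Proof.* Multiplying by $e^{Ts^2/2}$ does not change the order of vanishing, so assume that all $v_l>0$. Then $F(s)=\int e^{sx}f(x)\,dx$, where
$$
f=\sum_lq_l(-\partial)\varphi_{u_l,v_l}
$$
and $\varphi_{u,v}$ is the $\mathcal N(u,v)$ density. One term of $F$ dominates as $s\to+\infty$, so $f\not\equiv0$.

We show that $f$ has at most $N$ sign changes, by induction on the number of distinct variances. With $v=\min_lv_l$, write
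$$
f=\varphi_{0,v}*\Big(f_0+\sum_{l:\,v_l=v}q_l(-\partial)\delta_{u_l}\Big).
$$
Here $f_0$ is either zero or a function of the same form with fewer distinct variances.

Replace each $q_l(-\partial)\delta_{u_l}$ by its finite-difference approximation on $\deg q_l+1$ points of spacing $\epsilon$. Set $f_0$ to zero on an interval of length $O(\epsilon)$ containing those points. This inserts at most $\deg q_l+1$ consecutive signs into the sign sequence. It therefore adds at most $\deg q_l+2$ sign changes, and at most $\deg q_l$ if the sequence was empty.

The resulting measure has at most $N$ sign changes, and so does its convolution with $\varphi_{0,v}$. These convolutions converge pointwise to $f$ as $\epsilon\to0$, and a pointwise limit cannot have more sign changes.

Finally, some nonzero polynomial of degree at most $N$ has the sign of $f$ wherever $f\ne0$. Its integral against $f$ is positive, so some moment of $f$ of order at most $N$ is nonzero. ∎

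We also need the following consequence.

> **Gap property.** A nonzero combination of at most $e$ functions $\exp(us+vs^2/2)$, each with $(u,v)\ne(0,0)$, cannot have zero Taylor coefficients at all of the orders $i+1,\dots,i+2e$, for any $i\ge0$.

Otherwise, subtracting its Taylor polynomial of degree $i$ would leave a function vanishing through order $i+2e$. This contradicts Lemma 8, since for that function $N\le i+2e$.

**Proof of Proposition 4.** Suppose the claim fails. Then there are a number $a$ and a sequence of mixtures whose cumulants of orders $3,\dots,4k$ converge to $t_j(a)$.

Multiply each moment generating function by the exponential of a quadratic, chosen so that its first two cumulants become those of $Z_1(a+Z_2)$. This gives a sequence of functions
$$
F(s)=\sum_l\pi_l\,e^{u_ls+v_ls^2/2},\qquad \pi_l>0,\quad\sum_l\pi_l=1,
$$
with at most $k$ terms and with $v_l$ possibly negative. Their Taylor coefficients through order $4k$ converge to those of
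$$
F_*(s)=\mathbb E\exp\{(a+Z_2)^2s^2/2\}.
$$
We suppress the sequence index and pass to subsequences freely.

Put $L_l=|u_l|+|v_l|^{1/2}$. We may assume that $L_l\to\infty$ for exactly $e$ terms, called escaping, and that the parameters of the other terms converge. Let $b_i$ be the $i$th Taylor coefficient of the sum of the escaping terms. It is bounded for $i\le4k$. We claim that
$$
b_i\to0\qquad(0\le i\le4k-2e). \tag{6}
$$

*Escaping terms.* The claim is trivial if $e=0$. Otherwise, group the escaping terms into classes so that ratios of the $L_l$ have finite positive limits within a class and tend to $0$ or $\infty$ between classes. Let there be $J$ classes. Class $\alpha$ has $e_\alpha$ members, total weight $w_\alpha$ and a representative scale $L_\alpha$. Its contribution to $b_i$ is $O(w_\alpha L_\alpha^i)$.

We may assume that, for each $i\le4k$, all ratios between the numbers $w_\alpha L_\alpha^i$ converge in $[0,\infty]$. Call a class *dominant at $i$* if this number has the largest order. If a class is dominant at $i$, no class of smaller scale is dominant at any larger index. Two facts follow. At most $J-1$ indices have more than one dominant class. Also, the indices at which a given class is the only dominant one are consecutive.

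Consider the $2e$ indices $4k-2e<i\le4k$. Since
$$
\sum_\alpha(2e_\alpha-1)+(J-1)=2e-1,
$$
some class $\alpha$ is the only dominant one at $2e_\alpha$ consecutive indices in this range. At those indices, $b_i/(w_\alpha L_\alpha^i)$ converges to the $i$th Taylor coefficient of
$$
\sum_{l\in\alpha}\bar\pi_l\,e^{\bar u_ls+\bar v_ls^2/2},\qquad
(\bar\pi_l,\bar u_l,\bar v_l)=\lim\Big(\frac{\pi_l}{w_\alpha},\frac{u_l}{L_\alpha},\frac{v_l}{L_\alpha^2}\Big).
$$
The limiting weights sum to one, and no $(\bar u_l,\bar v_l)$ is zero. By the gap property, one of these coefficients is nonzero.

Hence $w_\alpha L_\alpha^i=O(1)$ for some $i>4k-2e$. By dominance, the same bound holds for every class at that index. All scales tend to infinity, so (6) follows.

*Remaining terms.* Put $k'=k-e$. By (6), the limit of the other terms is a combination of at most $k'$ exponentials that agrees with $F_*$ through order $4k-2e\ge4k'$.

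The $(k'+1)$-point Gauss rule for $(a+Z_2)^2$ gives a combination of exactly $k'+1$ distinct exponentials that also agrees with $F_*$ through order $4k'$. The difference of the two is a nonzero combination of at most $2k'+1$ exponentials, and it vanishes through order $4k'$. This contradicts Lemma 8. ∎

### B.2 Errors in different directions

**Proof of Lemma 5.** Define polynomials $H_i$ by
$$
e^{s(y-y_0)-\tau_0s^2/2}=\sum_iH_i(y)\frac{s^i}{i!}.
$$
The logarithm of $\sum_i\mathbb EH_i(Y)s^i/i!$ differs from the cumulant generating function of $Y$ only in orders one and two. For $j\ge3$, the moment–cumulant formula therefore gives
$$
\kappa_j(Y)=\sum_{i_1+\dots+i_j=j}\gamma_{\mathbf i}\prod_{l=1}^j\mathbb EH_{i_l}(Y).
$$
The indices are nonnegative, and the coefficients $\gamma_{\mathbf i}$ are universal and may be taken symmetric.

Two symmetric functions with the same expectation under every finitely supported law are equal, as one sees by comparing coefficients in the weights. Hence, for every choice of $(y_0,\tau_0)$,
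$$
\mathsf k_j(y_1,\dots,y_j)=\sum_{\mathbf i}\gamma_{\mathbf i}\prod_lH_{i_l}(y_l). \tag{7}
$$
In particular $\mathsf k_j$ is translation invariant. We may thus assume $m_0=0$, and take $y_0=0$ and $\tau_0$ from the definition of tameness.

Put $h_{i,i'}(z,z')=\mathbb E[H_i(z^\top X)H_{i'}(z'^\top X)]$. For a single component $\mathcal N(u,S)$, these numbers have the exponential generating function
$$
\exp\Big\{s\,z^\top u+s'z'^\top u+\tfrac12s^2(z^\top Sz-\tau_0)+\tfrac12s'^2(z'^\top Sz'-\tau_0)+ss'z^\top Sz'\Big\}.
$$
Give weight one to the two linear forms in the exponent, and weight two to the other three expressions in $(z,z')$. Then $h_{i,i'}$ is a polynomial in these five quantities, homogeneous of weight $i+i'$.

Over the random signs,
$$
\|z^\top u\|_2=|u|,\qquad\|z^\top Sz-\operatorname{tr}S\|_2\le\sqrt2\,\|S\|_F,\qquad\|z^\top Sz'\|_2=\|S\|_F.
$$
By hypercontractivity, each of the five quantities has $L^q$ norm at most $C_q(\Lambda/\sqrt p)^{w/2}$, where $w$ is its weight. Apply Hölder's inequality, and then Minkowski's inequality over the mixing law. For the mixture, and for $i,i'\le4k$, this gives
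$$
\|h_{i,i'}\|_q\le C_q\,p^{-(i+i')/4}\,\mathbb E\Lambda^{(i+i')/2}\le C_q(1+B)\,p^{-(i+i')/4}.
$$

By (7) and the independence of the units, both $\mathbb E[K_j(z)K_j(z')]$ and $\mathbb EK_j(z)\,\mathbb EK_j(z')$ are fixed linear combinations of products of the $h_{i,i'}$. Each product has at most $2j$ factors and total weight $2j$. Hölder's inequality bounds its $L^2$ norm by $C_Bp^{-j/2}$. ∎

### B.3 The test

**Proof of Proposition 6.** Below we choose a small $\eta\in(0,1)$, a finite set $\mathcal A\subset[0,\sqrt2\,\bar d]$ containing $0$, and constants $p_0$ and $c_1$. They depend only on $(k,\bar d)$. If $p<p_0$, keep only the first feature and replace $p$ by $1$. This changes the claimed sample size by at most the factor $p_0^{2k}$. Thus either $p\ge p_0$, or the data are scalar and $p=1$.

The test uses three independent samples, for scaling, screening and computing (5).

*Step 1: scaling.* Let $\hat\tau$ be the average of $\frac12|X-X'|^2$ over a large constant number of pairs, and divide all other observations by $\sqrt{\hat\tau}$. We condition on $\hat\tau$. A hard mixture remains a hard mixture.

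Under a graded law, $\frac12|X-X'|^2$ has mean $(1+O(1/c))\operatorname{tr}A$ and second moment at most $C(\operatorname{tr}A)^2$, by (2) and (3). With probability at least $0.99$, the rescaled parameters therefore satisfy
$$
|\operatorname{tr}A-1|\le\eta,\qquad\|A\|_F\le2p^{-1/2},\qquad|\mu|^2\le4\bar d^2p^{-1/2}. \tag{8}
$$
We assume (8) whenever the law is graded. With reference point $(m,\operatorname{tr}A)$, and because $\sqrt p\le c$, the component indexed by $W$ has
$$
\Lambda\le C(1+cW^2). \tag{9}
$$
By (2), the graded law is $(p,B_1)$-tame for a constant $B_1$.

*Step 2: the mean of the statistic.* The expectation of (5) is
$$
D(a)=\sum_{j=3}^{4k}\mathbb E_z\big(c^{j/2}\kappa_j(z^\top X)-t_j(a)\big)^2.
$$
Under a hard mixture, Proposition 4 applies to $\sqrt c\,z^\top X$ for every $z$. So $D(a)\ge\beta$ for all $a\in\mathcal A$.

Under a graded law, $z^\top X$ is distributed as the sum of a Gaussian variable and an independent copy of $W(z^\top\mu+\sqrt{z^\top Az}\,Z_2)$. For $j\ge3$ it follows that
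$$
c^{j/2}\kappa_j(z^\top X)=T_{j,c}\big((z^\top\mu)^2,\ z^\top Az\big).
$$
Here $T_{j,c}$ is a polynomial of degree at most $j/2$. As $c\to\infty$, its coefficients converge to those of a polynomial $T_j$ with $T_j(a^2,1)=t_j(a)$.

If $p\ge p_0$, then (8) gives $\|z^\top\mu\|_q\le C_qp_0^{-1/4}$ and $\|z^\top Az-1\|_q\le\eta+C_qp_0^{-1/2}$, and we take $a=0$. In the scalar case, $z^\top Az=A$ and $(z^\top\mu)^2=2d^2A$, and we take the point of $\mathcal A$ nearest to $\sqrt2\,d$. Choose $\eta$ small, $\mathcal A$ fine, and $p_0,c_1$ large. Then in both cases $D(a)\le\beta/4$ for some $a\in\mathcal A$.

*Step 3: the variance.* Form each of $\bar K_j$ and $\bar K'_j$ from $n$ disjoint blocks of $4k$ units, using the first $j$ units of each block. This takes $n'=8kn$ units. Suppose that their law is $(p,B)$-tame.

Write $\delta_j(z)=c^{j/2}\kappa_j(z^\top X)-t_j(a)$ and $\tilde\Gamma_j=c^j\Gamma_j/n$. By the independence of the two averages, the $j$th term of (5) has variance
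$$
\mathbb E_{z,z'}\big[2\delta_j(z)\delta_j(z')\tilde\Gamma_j(z,z')+\tilde\Gamma_j(z,z')^2\big]
\le2D(a)\|\tilde\Gamma_j\|_2+\|\tilde\Gamma_j\|_2^2 .
$$
Since $p\le c^2$, Lemma 5 gives $\|\tilde\Gamma_j\|_2\le\zeta$, where $\zeta=C_B(c^2/p)^{2k}/n$. Hence
$$
\operatorname{Var}\hat D(a)\le C\big(D(a)\zeta+\zeta^2\big).
$$

Take $n=\lceil C'_B(c^2/p)^{2k}\rceil$ with $C'_B$ large. By Chebyshev's inequality and a union bound over $\mathcal A$, the event
$$
\min_{a\in\mathcal A}\hat D(a)<\beta/2 \tag{10}
$$
has probability at least $0.99$ under a tame graded law, and at most $0.01$ under a tame hard mixture.

*Step 4: screening.* Define
$$
Q(x_1,\dots,x_4)=p\Big\{\big(|x_1-x_2|^2-|x_3-x_4|^2\big)^2+\big((x_1-x_2)^\top(x_3-x_4)\big)^2\Big\}.
$$
Let $R$ be the average of $Q^{4k}$ over all ordered quadruples of distinct units in a sample of size $N=C_2n'$, where $C_2$ is a large constant.

For independent $\xi\sim\mathcal N(u,S)$ and $\xi'\sim\mathcal N(u',S')$,
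$$
\begin{gathered}
\mathbb E|\xi|^2=\operatorname{tr}S+|u|^2,\qquad \operatorname{Var}|\xi|^2=2\|S\|_F^2+4u^\top Su,\\
\mathbb E(\xi^\top\xi')^2=\operatorname{tr}\big[(S+uu^\top)(S'+u'u'^\top)\big].
\end{gathered} \tag{11}
$$
Given the components of four units, (11) yields $\mathbb EQ\le C\sum_{i\le4}\Lambda_i^2$. Hypercontractivity, applied to the two quadratics in $Q$, then yields $\mathbb EQ^{4k}\le C\sum_{i\le4}\Lambda_i^{8k}$. By (9), $\mathbb ER\le C_3$ under a graded law, with $C_3$ independent of $N$.

The screen is *passed* if $R\le100C_3$. A graded law passes with probability at least $0.99$.

Now consider a hard mixture $\sum_l\pi_l\mathcal N(u_l,S_l)$, labeled so that $\pi_1\ge1/k$. Use the reference point $(u_1,\operatorname{tr}S_1)$. By (11), quadruples with labels $(l,1,l,1)$ and $(l,1,1,1)$ satisfy, respectively,
$$
\mathbb EQ\ge p\big(\|S_l\|_F^2+|u_l-u_1|^4\big),\qquad
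\mathbb EQ\ge p\big(\operatorname{tr}S_l-\operatorname{tr}S_1+|u_l-u_1|^2\big)^2.
$$
At least one of these bounds is at least $\Lambda_l^2/C$.

Call component $l$ *visible* if $\pi_l\ge1/(100kn')$, and fix a visible $l$. For large $C_2$, with probability at least $0.99$, the screening sample contains at least $N\pi_l/2\ge8$ units with label $l$ and at least $N/(2k)\ge8$ with label $1$. Each of the two label patterns then accounts for a fraction at least $\pi_l^2/C$ of the quadruples. Jensen's inequality gives
$$
\mathbb E[R\mid\text{labels}]\ge(\pi_l\Lambda_l^{4k})^2/C.
$$

Given the labels, $R$ is a polynomial of degree at most $16k$ in Gaussian variables. By anticoncentration, it is at least a constant multiple of its conditional mean with probability at least $0.99$. So there is a constant $B_0$, independent of $n$, with the following property. If some visible component has $\pi_l\Lambda_l^{4k}>B_0$, the screen is passed with probability at most $0.02$.

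*Step 5: the risk.* Use $B=\max\{B_1,2kB_0\}$ in Step 3. Declare the population graded if the screen is passed and (10) holds. Under a graded law, the scaling, the screen and (10) each fail with probability at most $0.01$, so the error is at most $0.03$.

Under a hard mixture, Step 4 bounds the error by $0.02$ unless every visible component has $\pi_l\Lambda_l^{4k}\le B_0$. In that remaining case, all $n'$ units of Step 3 come from visible components with probability at least $0.99$. Conditionally on this event, they are independent draws from the renormalized mixture of visible components. That mixture belongs to $\mathcal H_k$ and is $(p,2kB_0)$-tame, so (10) has conditional probability at most $0.01$. The error is again at most $0.02$.

The risk is at most $0.05$, and the three samples together contain at most $C(c^2/p)^{2k}$ units. ∎

## Appendix C. Proofs for Sections 3 and 6

**Proof of Theorem 1.** Put $c_*=c^{4k/(2k+1)}$. Then $(c^2/c_*)^{2k}=c_*$ and $p_*=\max\{\rho,\min(P,c_*)\}$.

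*Upper bound.* If $p_*=\rho$, apply Proposition 6 with $p=\min\{\rho,c^2\}$.

Otherwise $p_*\le\min(P,c_*)$. Keep the first $q=\lfloor p_*\rfloor$ features, and let $A$ refer to those features. Let $\hat A$ be the average of $\frac12(X-X')(X-X')^\top$ over $Cq$ independent pairs. It is almost surely invertible under either hypothesis.

Under a graded law, $A^{-1/2}(X-X')/\sqrt2$ has sub-Gaussian norm at most $C$. For $c\ge c_1$, its second moment matrix lies between $I$ and $2I$. The covariance estimation bound gives
$$
\tfrac12A\preceq\hat A\preceq\tfrac52A
$$
with probability at least $0.99$.

Multiply the remaining observations by $\hat A^{-1/2}$. Hard mixtures remain hard mixtures. On the event above, the graded covariance has condition number at most $5$, and hence effective rank at least $\max\{1,q/5\}$. Proposition 6 now gives risk at most $0.06$, with a total of
$$
Cq+C(c^2/q)^{2k}\le Cn_*
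$$
units. The last inequality uses $q\le c_*\le(c^2/p_*)^{2k}$.

*Lower bound.* Let $1\le n\le\eta_0(c^2/p_*)^{2k}$, where $\eta_0<1$ is a small constant. It suffices to show that every test based on $n$ units has risk at least $\frac12$.

Put $p=\min\{P,\lceil2p_*\rceil\}$. If $p_*\ge c^{2-2/k}$, let $d$ be any number in $[0,\bar d]$. Otherwise take any $d\le\bar d$ with $d^8\le c^4(p_*/c^2)^{2k}$. In both cases $d^8/c^4\le C(p_*/c^2)^{2k}$.

Let $f$ be the graded law on $\mathbb R^P$ with $m=0$, $A=I$ and $\mu=(\sqrt2\,d,0,\dots,0)$. Apply Proposition 2 to its marginal $f_p$. Extend the resulting mixture $g_p$ to some $g\in\mathcal H_k$ by appending independent standard normal features. Then
$$
\mathrm{TV}(f_p^{\otimes n},g_p^{\otimes n})^2\le2nH^2(f_p,g_p)\le Cn(p_*/c^2)^{2k}\le C\eta_0.
$$
Choose $\eta_0$ so that this total variation distance is at most $\frac14$. If $p=P$, every test has risk at least $\frac34$.

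If $p<P$, then $p_*<P$, which forces $p_*\ge c_*$. Hence $n\le c_*\le p$, and also $p\ge2\rho$. Apply Lemma 3 with $G$ uniform on a small ball around zero.

For each $G$ and each $\epsilon>0$, the image of $g$ belongs to $\mathcal H_k$. The image of $f$ is graded, with separation $d$ and with $A=L_\epsilon L_\epsilon^\top$. At $G=0$ and $\epsilon=0$ this matrix has effective rank $p\ge2\rho$. By continuity, the image of $f$ belongs to $\mathcal G(c,P,\rho)$ when the ball and $\epsilon$ are small.

For small $\epsilon$, Lemma 3 puts the two sample laws, averaged over $G$, within total variation distance $\frac12$. Worst-case errors are at least average errors, so every test has risk at least $\frac12$. ∎

**Proof of Proposition 7.** The test is scale invariant, so under a graded law we may take $\operatorname{tr}A=1$. Then $\|A\|_F\le\rho^{-1/2}$. By (2), (3) and (11), uniformly over the class,
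$$
X_i^\top X_j=O_{\mathbb P}(\rho^{-1/2})\quad(i\ne j),\qquad |X_i|^2=1+W_i^2+O_{\mathbb P}(\rho^{-1/2}).
$$
The $W_i^2$ are almost surely distinct, and their law does not depend on $\rho$. The test therefore declares the population graded with probability tending to one.

Under a hard mixture, condition on the labels and choose two units $X,X'$ from the same component. Put $\sigma^2=\mathbb E(X^\top X')^2$. By (11), $\mathbb E(|X|^2-|X'|^2)^2\le4\sigma^2$. The test can err only if
$$
\big||X|^2-|X'|^2\big|>\rho^{1/8}\sigma\qquad\text{or}\qquad|X^\top X'|<\rho^{-1/8}\sigma.
$$
Chebyshev's inequality and anticoncentration bound the probability of this by $4\rho^{-1/4}+C\rho^{-1/16}$.

For the lower bound, fix a graded law $f$. Draw independent copies $W_1,\dots,W_k$ of $W$, and form the random hard mixture
$$
\frac1k\sum_{l=1}^k\mathcal N\big(W_l\mu,\ (1+W_l^2)A\big).
$$
With probability $k!/k^k$, a sample of $k$ units uses each component once. On that event its law, averaged over the $W_l$, is $f^{\otimes k}$. If a test declares graded with probability $x$ under $f^{\otimes k}$, its risk is thus at least $1-x+x\,k!/k^k\ge k!/k^k$. ∎
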